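\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\dW}{\,\mathrm{d}\overrightarrow{W_t}}
\newcommand{\dB}{\,\mathrm{d}\overleftarrow{B_t}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of the Doubly Stochastic Maximum Principle for Monotone Systems with Convex Control Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the necessary maximum principle of Zhang and Shi for fully coupled forward-backward doubly stochastic control systems. The hypotheses are theirs: a convex control domain, monotone Lipschitz $C^1$ coefficients which may all depend on the control, and $C^1$ costs whose derivatives grow at most linearly. The proof includes the solvability of the state and adjoint equations, and it uses neither a variational equation nor the method of continuation. The same argument gives a sufficient maximum principle under convexity assumptions, one of which involves the terminal coupling. Two examples show that the sufficient principle as originally printed needs correction.
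\end{abstract}

\section{Introduction}

Backward doubly stochastic differential equations (BDSDEs) contain a forward It\^o integral and an independent backward one. They were devised by Pardoux and Peng \cite{PP} to represent solutions of quasilinear stochastic partial differential equations (SPDEs). Coupling two such equations, run in opposite directions of time, gives the forward-backward doubly stochastic differential equations (FBDSDEs) of Peng and Shi \cite{PS}. These were solved by the method of continuation, under monotonicity conditions like those of Hu and Peng \cite{HP}.

Zhang and Shi \cite{ZS} studied the optimal control of a monotone FBDSDE with Lipschitz $C^1$ coefficients, when the control takes values in a convex set $\cU$ and enters every coefficient. Their main result \cite[Theorem 6]{ZS} states that an optimal control $u$ satisfies
\[
\ip{H_v(t)}{v-u(t)}\ge 0\quad\text{for all }v\in\cU,\quad\text{a.e., a.s.},
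\]
where $H$ is the Hamiltonian. Following Wu \cite{Wu}, they introduce a variational FBDSDE, show that the difference quotients of the state converge to its solution, derive a variational inequality, and then eliminate the variational process by duality. The theorem of \cite{PS} is invoked for the state, variational and adjoint equations. Related principles are in \cite{HPW} for BDSDEs and in \cite{ZS0} for FBDSDEs with uncontrolled diffusion coefficients. The later mean-field result \cite{SW} also goes through a variational equation.

We prove this theorem under the same hypotheses, in three steps.
\begin{enumerate}
\item The operator $S$ which solves the system with \emph{prescribed} integrands and boundary values is skew-adjoint. This is the only step that uses stochastic calculus.
\item The state and adjoint equations both have the form $X=SN(X)$. One inequality and one contraction solve both, and show that the state is a Lipschitz function of the control.
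\item The relation $S^*=-S$ gives an exact formula for the increment of the cost. Its derivative can be read off from this formula, so the state is never differentiated.
\end{enumerate}
From the doubly stochastic theory we quote only martingale representation and It\^o's formula for a square. No result of \cite{ZS} or \cite{PS} is used.

Several of the ideas have earlier sources. Increment formulas go back to Rozonoer \cite{Ro}, and the convexity argument for sufficiency to Mangasarian \cite{Ma}. Ito, Kunisch and Peichl \cite{IKP} differentiate a cost in shape optimization using only an adjoint state and a continuity estimate for the state, which is the principle of step 3. Describing an It\^o process by its integrands, and treating the adjoint process as a multiplier, follows Bismut \cite{Bi} and Backhoff and Silva \cite{BS}. In that framework Jourani and Silva \cite{JS} deduce the first-order principle for forward equations from an abstract multiplier rule, by way of metric regularity. The contraction in step 2 is Zarantonello's \cite{Za}, and monotone operators on Hilbert spaces are applied to other forward-backward systems by Meynard \cite{Me} and Keyworth \cite{Ke}. What we add is the reduction of the whole problem, boundary conditions included, to one skew-adjoint operator, together with the weighted estimate \eqref{coercive}.

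Section 2 states the problem and solves the state equation. Section 3 proves the necessary principle. Section 4 deduces a corrected form of the sufficient principle \cite[Theorem 7]{ZS}, and Section 5 shows by examples that the printed form is false. The applications to SPDEs in \cite{ZS} are not reconsidered here.

\section{Statement of the problem}

Let $W$ and $B$ be independent Brownian motions on $[0,T]$, of dimensions $d$ and $d'$, on a complete probability space. Let $\cF_t$ be generated by $(W_r)_{r\le t}$, $(B_r-B_t)_{t\le r\le T}$ and the null sets. We write $M^2$ for the Hilbert space of jointly measurable processes $\alpha$, with values in a given Euclidean space, such that $\alpha(t)$ is $\cF_t$-measurable for a.e.\ $t$ and $\|\alpha\|^2=\E\int_0^T|\alpha|^2\dt<\infty$. Arrows distinguish forward from backward It\^o integrals, and a star denotes a transpose or an adjoint.

Fix $x_0\in\R^n$ and a nonempty convex set $\cU\subset\R^m$. Let $\Uad$ be the set of $\cU$-valued processes in $M^2$. The state $\zeta=(y,Y,z,Z)\in M^2$ takes values in $V=\R^n\times\R^n\times\R^{n\times d'}\times\R^{n\times d}$ and solves
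\begin{equation}\label{state}
\left\{
\begin{aligned}
\dd y&=f(t,\zeta,v)\dt+g(t,\zeta,v)\dW-z\dB, & y(0)&=x_0,\\
\dd Y&=-F(t,\zeta,v)\dt-G(t,\zeta,v)\dB+Z\dW, & Y(T)&=\varphi(y(T)).
\end{aligned}
\right.
\end{equation}
A control is optimal if it minimizes over $\Uad$ the cost
\begin{equation}\label{cost}
J(v)=\E\Big[\int_0^T l(t,\zeta,v)\dt+\Phi(y(T))+\gamma(Y(0))\Big].
\end{equation}
Put $A=(-F,f,-G,g)$, a possibly random map from $[0,T]\times V\times\R^m$ to $V$. The following hypotheses hold throughout, with constants independent of $(t,\omega)$.
\begin{enumerate}
\item[\textbf{(H1)}] $A(\cdot,\zeta,v)\in M^2$ for each $(\zeta,v)$. The function $l$ is Borel and $l(\cdot,0,0)$ is integrable.
\item[\textbf{(H2)}] $A$ is $K$-Lipschitz in $\zeta$, and $\varphi$ is $K$-Lipschitz.
\item[\textbf{(H3)}] There are $\mu>0$ and $\nu\in\{1,-1\}$ such that, for all $v\in\cU$ and all $\zeta,\zeta',y,y'$,
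\begin{gather*}
\nu\ip{A(t,\zeta,v)-A(t,\zeta',v)}{\zeta-\zeta'}\le-\mu|\zeta-\zeta'|^2,\\
\nu\ip{\varphi(y)-\varphi(y')}{y-y'}\ge0.
\end{gather*}
\item[\textbf{(H4)}] $A$ and $l$ are $C^1$ in $(\zeta,v)$, and $\varphi,\Phi,\gamma$ are $C^1$. The derivatives of $A$ and $\varphi$ are bounded. Those of $l,\Phi,\gamma$ grow at most linearly.
\end{enumerate}
These are the hypotheses of \cite{ZS}, where the cases $\nu=1$ and $\nu=-1$ are called (H3) and (H$'$3). The condition on $l$ in (H1) is implicit there and only makes $J$ finite. We enlarge $K$ so that $A$ is also $K$-Lipschitz in $v$.

We quote two basic facts from \cite[Proposition 1.2 and Lemma 1.3]{PP}. The first is a form of martingale representation: its integrands $\beta,\delta$ do not depend on the unknowns.

\begin{proposition}\label{basic}
Let $\beta,\delta\in M^2$ have values in $\R^n$ and $\R^{n\times d'}$.
\begin{enumerate}
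\item[(a)] For each $\xi\in L^2(\cF_T;\R^n)$ there is exactly one pair $(Y,Z)\in M^2$, with $Y$ continuous and $\E\sup_t|Y(t)|^2<\infty$, such that
\[
\dd Y=\beta\dt+\delta\dB+Z\dW,\qquad Y(T)=\xi.
\]
\item[(b)] Every such pair satisfies
\[
\E|Y(T)|^2-\E|Y(0)|^2=\E\int_0^T\big(2\ip{Y}{\beta}-|\delta|^2+|Z|^2\big)\dt.
\]
\end{enumerate}
\end{proposition}

Consider the Hilbert space
\[
\cX=M^2(0,T;V)\times L^2(\cF_T;\R^n)\times L^2(\cF_0;\R^n).
\]
For $w=(a,b,c)\in\cX$, with $a=(a_1,a_2,a_3,a_4)$, solve the two uncoupled equations
\begin{equation}\label{free}
\left\{
\begin{aligned}
\dd y&=a_2\dt+a_4\dW-z\dB, & y(0)&=c,\\
\dd Y&=a_1\dt+a_3\dB+Z\dW, & Y(T)&=-b.
\end{aligned}
\right.
\end{equation}
Proposition \ref{basic}(a) applies directly to the second. It applies to the first after reversing time: replacing $(W_t,B_t)$ by $(B_T-B_{T-t},\,W_T-W_{T-t})$ turns $\cF_t$ into $\cF_{T-t}$ and exchanges the two kinds of integral. We can therefore define a linear map $S:\cX\to\cX$ by
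\[
Sw=\big(\zeta,\,y(T),\,Y(0)\big),\qquad \zeta=(y,Y,z,Z).
\]
Note that the component $y(T)$ does not depend on $b$.

\begin{lemma}\label{skew}
The operator $S$ is bounded and $S^*=-S$.
\end{lemma}

\begin{proof}
Apply Proposition \ref{basic}(b) to $y+Y$ and to $y-Y$, and subtract. This gives
\[
\E\ip{y(T)}{Y(T)}-\E\ip{y(0)}{Y(0)}=\E\int_0^T\ip{\zeta}{a}\dt,
\]
which says that $\ip{Sw}{w}=0$. By polarization, $\ip{Sw}{w'}=-\ip{w}{Sw'}$ for all $w,w'$. Hence $S$ has a closed graph and is bounded.
\end{proof}

The next lemma will solve both the state equation and the adjoint equation.

\begin{lemma}\label{solve}
Let $N:\cX\to\cX$ have the form $N(\zeta,\xi,\eta)=(N_1(\zeta),N_2(\xi),N_3)$, where $N_1,N_2$ are $K$-Lipschitz and $N_3$ is a fixed element of $L^2(\cF_0;\R^n)$. Suppose that, for some $\tau\in\{1,-1\}$,
\begin{equation}\label{mono}
\tau\ip{N(X)-N(X')}{X-X'}\le-\mu\|\zeta-\zeta'\|^2
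\end{equation}
for all $X=(\zeta,\xi,\eta)$ and $X'=(\zeta',\xi',\eta')$. Then $X=SN(X)$ has exactly one solution. Moreover, the map $R(w)=w-N(Sw)$ satisfies
\begin{equation}\label{inverse}
\|w-w'\|\le C\|R(w)-R(w')\|,\qquad w,w'\in\cX,
\end{equation}
where $C$ depends only on $K$, $\mu$ and $\|S\|$.
\end{lemma}

\begin{proof}
Choose $\varepsilon\in(0,1]$ with $\varepsilon K^2\le2\mu$ and $\varepsilon K^2\|S\|^2\le\frac12$, and define
\[
P(a,b,c)=(\varepsilon a,\varepsilon^2b,c)+\tau S(a,b,c).
\]
Given $w$ and $w'$, write
\[
w-w'=(a,b,c),\quad S(w-w')=(\zeta,\xi,\eta),\quad N(Sw)-N(Sw')=(n_1,n_2,0).
\]
Then $\|n_1\|\le K\|\zeta\|$. Since $\xi$ does not depend on $b$, we also have $\|n_2\|^2\le K^2\|S\|^2(\|a\|^2+\|c\|^2)$. Lemma \ref{skew}, condition \eqref{mono} and the choice of $\varepsilon$ give
\begin{equation}\label{coercive}
\begin{aligned}
&\ip{R(w)-R(w')}{P(w-w')}\\
&\quad\ge\varepsilon\ip{a-n_1}{a}+\varepsilon^2\ip{b-n_2}{b}+\|c\|^2+\mu\|\zeta\|^2\\
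&\quad\ge\tfrac{\varepsilon}{2}\big(\|a\|^2-\|n_1\|^2\big)+\tfrac{\varepsilon^2}{2}\big(\|b\|^2-\|n_2\|^2\big)+\|c\|^2+\mu\|\zeta\|^2\\
&\quad\ge\kappa\|w-w'\|^2,\qquad\text{where }\kappa=\varepsilon^2/4.
\end{aligned}
\end{equation}
The Cauchy--Schwarz inequality now yields \eqref{inverse}.

Let $M>\kappa$ be a Lipschitz constant of $P^*R$. Expanding the square and using \eqref{coercive}, we see that $w\mapsto w-\kappa M^{-2}P^*R(w)$ is a contraction, with constant $(1-\kappa^2M^{-2})^{1/2}$. At its fixed point, $r=R(w)$ satisfies
\[
0=\ip{P^*r}{r}=\ip{r}{Pr}\ge\varepsilon^2\|r\|^2.
\]
So $R$ has a zero, which is unique by \eqref{inverse}. Finally, the relations $X=Sw$ and $w=N(X)$ match the zeros of $R$ with the solutions of $X=SN(X)$.
\end{proof}

\begin{proposition}\label{wellposed}
For each $v\in\Uad$, equation \eqref{state} has a unique solution $\zeta^v$. The map $v\mapsto X^v=(\zeta^v,y^v(T),Y^v(0))$ is Lipschitz from $\Uad$ to $\cX$.
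\end{proposition}

\begin{proof}
By \eqref{free}, the state equation reads $X=SN^v(X)$, where
\[
N^v(\zeta,\xi,\eta)=\big(A(\cdot,\zeta,v),\,-\varphi(\xi),\,x_0\big).
\]
Lemma \ref{solve} applies with $\tau=\nu$. Put $w^v=N^v(X^v)$, so that $X^v=Sw^v$. For $u,v\in\Uad$, estimate \eqref{inverse} with $N=N^u$ gives
\[
\|w^v-w^u\|\le C\|N^v(X^v)-N^u(X^v)\|\le CK\|v-u\|.\qedhere
\]
\end{proof}

\section{A necessary maximum principle for forward-backward doubly stochastic systems}

For $\lambda=(p,q,k,h)\in V$, the Hamiltonian is
\begin{align*}
H(t,\zeta,v,\lambda)&=\ip{\lambda}{A(t,\zeta,v)}+l(t,\zeta,v)\\
&=\ip{q}{f}-\ip{p}{F}-\ip{k}{G}+\ip{h}{g}+l.
\end{align*}
Fix $u\in\Uad$, not necessarily optimal. Derivatives written without arguments are evaluated along $u$, its trajectory and the adjoint process. The adjoint equation is
\begin{equation}\label{adjoint}
\left\{
\begin{aligned}
\dd p&=-H_Y\dt-H_Z\dW-k\dB, & p(0)&=-\gamma_Y,\\
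\dd q&=-H_y\dt-H_z\dB+h\dW, & q(T)&=\Phi_y-\varphi_y^*\,p(T).
\end{aligned}
\right.
\end{equation}
In terms of $\Lambda=(\lambda,p(T),q(0))$ it reads $\Lambda=SN^\sharp(\Lambda)$, where
\[
N^\sharp(\lambda,\pi,\chi)=-\big(A_\zeta^*\lambda+l_\zeta,\ \Phi_y-\varphi_y^*\pi,\ \gamma_Y\big).
\]
By (H4), $N^\sharp$ maps $\cX$ into itself. Differentiating (H3) gives $\nu A_\zeta\le-\mu I$ and $\nu\varphi_y\ge0$ as quadratic forms. Transposition changes neither the quadratic form nor the norm of a matrix, so Lemma \ref{solve} applies to $N^\sharp$ with $\tau=-\nu$. Thus \eqref{adjoint} has a unique solution $\lambda\in M^2$.

Keep this solution fixed. For arbitrary $X=(\zeta,\xi,\eta)\in\cX$ and $v\in M^2$, define
\[
L(X,v)=\E\Big[\int_0^TH(t,\zeta,v,\lambda)\dt+\Phi(\xi)-\ip{p(T)}{\varphi(\xi)}+\gamma(\eta)+\ip{q(0)}{x_0}\Big].
\]

\begin{lemma}\label{increment}
The functional $L$ is Fr\'echet differentiable. Its partial gradients at $(X^u,u)$ are $L_X=-N^\sharp(\Lambda)$ and $L_v=H_v$. For every $v\in\Uad$,
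\begin{equation}\label{exact}
J(v)-J(u)=L(X^v,v)-L(X^u,u)-\ip{L_X}{X^v-X^u}.
\end{equation}
\end{lemma}

\begin{proof}
The functional $L$ is a sum of three integrals $I(x)=\int\psi(e,x(e))\,\dd e$ over finite measure spaces, with $x=(\zeta,v)$, $x=\xi$ and $x=\eta$. In each of them $\psi$ is $C^1$ in $x$. Since $\lambda$ and $p(T)$ are square integrable, (H4) gives $|\psi_x(e,x)|\le\psi_0(e)+C|x|$ with $\psi_0\in L^2$. Hence $x\mapsto\psi_x(\cdot,x)$ is continuous in $L^2$. Indeed, every $L^2$-convergent sequence has a subsequence which converges a.e.\ and is dominated in $L^2$, and dominated convergence applies to it. Consequently, as $\|\delta\|\to0$,
\begin{align*}
&|I(x+\delta)-I(x)-\ip{\psi_x(\cdot,x)}{\delta}|\\
&\qquad\le\|\delta\|\sup_{0\le s\le1}\|\psi_x(\cdot,x+s\delta)-\psi_x(\cdot,x)\|=o(\|\delta\|).
\end{align*}
This proves differentiability and identifies the gradients.

By the definition of $L$, we have $J(v)=L(X^v,v)-\ip{\Lambda}{w^v}$. The adjoint equation says that $\Lambda=-SL_X=S^*L_X$. Therefore $\ip{\Lambda}{w^v}=\ip{L_X}{Sw^v}=\ip{L_X}{X^v}$ for every $v\in\Uad$, and \eqref{exact} follows.
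\end{proof}

\begin{theorem}[\textbf{Necessary maximum principle}]\label{necessary}
Assume (H1)--(H4), with $\cU$ convex. Let $u$ be an optimal control and $\lambda=(p,q,k,h)$ the solution of \eqref{adjoint}. Then, for almost every $(t,\omega)$,
\begin{equation}\label{mp}
\ip{H_v(t,\zeta^u(t),u(t),\lambda(t))}{v-u(t)}\ge0\qquad\text{for all }v\in\cU.
\end{equation}
\end{theorem}

\begin{proof}
Expand $L$ at $(X^u,u)$ in \eqref{exact}. The terms containing $L_X$ cancel, and $\|X^v-X^u\|=O(\|v-u\|)$ by Proposition \ref{wellposed}. Hence
\begin{equation}\label{gradient}
J(v)-J(u)=\E\int_0^T\ip{H_v}{v-u}\dt+o(\|v-u\|),\qquad v\in\Uad.
\end{equation}
Fix a point $v_0\in\cU$ and let $D=\{(t,\omega):\ip{H_v}{v_0-u}<0\}$. Then $\mathbf 1_D\in M^2$, so $v=u+\rho\mathbf 1_D(v_0-u)$ is admissible for $0<\rho\le1$. Insert it in \eqref{gradient}, divide by $\rho$ and let $\rho\to0$. Optimality gives
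\[
\E\int_0^T\mathbf 1_D\ip{H_v}{v_0-u}\dt\ge0,
\]
so $D$ is a null set. Let $v_0$ run through a countable dense subset of $\cU$. Continuity in $v_0$ then gives \eqref{mp} outside a single null set.
\end{proof}

\section{A sufficient maximum principle for forward-backward doubly stochastic systems}

When $L$ is convex, the remainder in \eqref{gradient} is nonnegative, and no further computation is needed.

\begin{theorem}[\textbf{Sufficient maximum principle}]\label{sufficient}
Assume (H1)--(H4), with $\cU$ convex. Let $u\in\Uad$ and let $\lambda$ solve \eqref{adjoint}. Suppose that
\begin{enumerate}
\item[(i)] $\gamma$ is convex, and $H(t,\cdot,\cdot,\lambda(t))$ is convex on $V\times\cU$, a.e., a.s.;
\item[(ii)] $\Phi(\cdot)-\ip{p(T)}{\varphi(\cdot)}$ is a.s.\ convex, as it is when $\Phi$ is convex and $\varphi$ is affine;
\item[(iii)] for every $v\in\Uad$,
\[
\E\int_0^TH(t,\zeta^u,u,\lambda)\dt\le\E\int_0^TH(t,\zeta^u,v,\lambda)\dt.
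\]
\end{enumerate}
Then $u$ is optimal.
\end{theorem}

\begin{proof}
By (iii), $u$ minimizes $L(X^u,\cdot)$ over the convex set $\Uad$, so $\ip{L_v}{v-u}\ge0$ for all $v\in\Uad$. By (i) and (ii), $L$ is convex on $\cX\times\Uad$. Hence \eqref{exact} gives $J(v)-J(u)\ge\ip{L_v}{v-u}\ge0$.
\end{proof}

\begin{remark}
Theorem \ref{sufficient} does not need the eight integrability conditions (4.1)--(4.8) of \cite[Theorem 7]{ZS}. On the other hand, two of its hypotheses differ from the printed ones. In place of (ii), only the convexity of $\Phi$ is assumed there, but the proof replaces an increment of $\varphi$ by its linearization, as if $\varphi$ were affine. In place of (iii), the expected Hamiltonian at each time is minimized over the control domain, but the proof applies this condition to random controls. Theorem \ref{sufficient} contains the statement with affine $\varphi$ and random competitors. The next section shows that neither correction can be omitted.
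\end{remark}

\section{Examples}

Let all dimensions equal one, $\cU=[-1,1]$ and $x_0=0$. Take a bounded process $\theta\in M^2$ and a nondecreasing Lipschitz $C^1$ function $\varphi$ with $\varphi(0)=\varphi'(0)=0$. Set
\begin{gather*}
F=y+\theta(t)v,\qquad f=v-Y,\qquad G=z,\qquad g=-Z,\\
l=y,\qquad \Phi=0,\qquad \gamma(Y)=-Y.
\end{gather*}
Then $A=-\zeta+(-\theta v,v,0,0)$, so (H1)--(H4) hold with $\nu=\mu=1$. The control $u=0$ has trajectory $\zeta^u=0$, cost $0$ and adjoint process $\lambda=(1,0,0,0)$. For this $\lambda$,
\[
H(t,\zeta,v,\lambda)=-\theta(t)v.
\]
Thus $H$, $\Phi$ and $\gamma$ are convex, and conditions (4.1)--(4.8) of \cite{ZS} reduce to $z,Z\in M^2$. Taking expectations in the equation for $Y$ gives
\begin{equation}\label{excost}
J(v)=-\E\,\varphi(y^v(T))-\E\int_0^T\theta v\dt.
\end{equation}

\subsection{Example 1}

Let $\theta=0$ and $\varphi(y)=y-\sin y$. The Hamiltonian vanishes identically, so $u=0$ satisfies (i), (iii) and every hypothesis of \cite[Theorem 7]{ZS}. For $v=1$ the state is
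\[
y(t)=c\sinh t,\qquad Y(t)=1-c\cosh t,\qquad z=Z=0,
\]
where $c>0$ solves $c\cosh T+\varphi(c\sinh T)=1$. By \eqref{excost}, $J(1)=-\varphi(c\sinh T)<0$, so $u$ is not optimal. Hence (ii) cannot be replaced by the convexity of $\Phi$.

\subsection{Example 2}

Let $\varphi=0$ and $\theta(t)=\sin W_t$, a random coefficient allowed by (H1). Then (i) and (ii) hold. Also $\E H(t,0,v,\lambda)=0$ for every $t$ and every point $v\in\cU$, so $u=0$ minimizes the expected Hamiltonian over $\cU$. However, the admissible control $v=\theta$ has cost $-\E\int_0^T\sin^2W_t\dt<0$. Hence (iii) cannot be restricted to deterministic controls.

\end{document}
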